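# Learning the Bandwidth in Brownian Kernel Neural Networks: Minimax Rates for Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study supervised learning over mixtures of Sobolev functions of one-dimensional projections, the function space of the Brownian kernel neural network (BKerNN) of Follain and Bach. Their main theorem bounds the excess risk by $\min((d/n)^{1/2},n^{-1/6})$, up to logarithmic factors. We give each neuron one more learnt parameter, a bandwidth, and prove an oracle inequality for the resulting estimator. For smooth convex Lipschitz losses, and with no extra regularity of the target, it gives the rate $\min(d^{1/4}n^{-1/2},n^{-1/3})$. For least squares we obtain

$$\rho_{n,d}=\min\Big(d^{1/4}\,n^{-\frac{d+1}{2d+1}},\ n^{-1/3}\Big)$$

with a universal constant. This rate is minimax optimal up to a constant when $d$ is bounded or at least a power of $n$, and up to a factor $(\log n)^{3/4}$ in all cases. The change of estimator is necessary. For $d\ge n$, we construct a distribution on which BKerNN has excess risk at least of order $n^{-1/4}$, simultaneously for all values of its regularisation parameter.

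## 1. Introduction

Sums of functions of a single projection form a nonparametric model that can be learnt in high dimension. When the univariate functions, which we call profiles, are learnt along with the projections, their regularity determines how much data is needed. We quantify this for profiles with one square-integrable derivative.

Let $(x_i,y_i)_{i\in[n]}$ be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. For a loss $\ell$, write $\mathcal R(f)=\mathbb E\,\ell(Y,f(X))$ and $\widehat{\mathcal R}(f)=\frac1n\sum_i\ell(y_i,f(x_i))$. Follain and Bach (2025) introduced a space $\mathcal F_\infty$ of such sums, with a norm $\Omega$, and defined BKerNN as the minimiser of $\widehat{\mathcal R}+\lambda\Omega$. For convex Lipschitz losses and a risk minimiser in $\mathcal F_\infty$, they proved the rate $\min((d/n)^{1/2},n^{-1/6})$. They conjectured a dimension-free rate $n^{-1/2}$. Both statements are up to logarithmic factors.

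Their two examples, the square and logistic losses, are smooth. For such losses, smoothing the target changes the risk only to second order, while it reduces the complexity of the class to first order. The penalty $\Omega$ cannot exploit this trade-off. We construct a penalty that does, and that also improves their rate for nonsmooth losses.

**Learnt Brownian kernels.** Mohammadigohari et al. (2026) obtain the rate $n^{-1/2}$ when the kernel is selected from a finite dictionary fixed in advance. Mohammadigohari and Mücke (2026) bound the cost of same-sample selection by $\sqrt{V/n}$, where $V$ is a VC dimension, which is of order $d$ here. Mohammadigohari (2026, Theorem 5.5) shows that the fully adaptive class has empirical complexity of order $n^{-1/4}$ on the canonical basis of $\mathbb R^n$. Closest to our construction, Mohammadigohari and Sang (2026) learn Gaussian profiles with bandwidths above a fixed floor. They obtain a complexity of order $n^{-1/2}$ from Fourier features and contraction, and our Lemma 6 uses the same device. We impose no floor and instead charge each bandwidth its statistical cost, so that all of $\mathcal F_\infty$ is covered.

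**Minimax rates for neural networks.** Klusowski and Barron (2016, 2017) give upper and lower bounds in high dimension for fixed activation functions. Their lower bounds use sparse sums of orthogonal ridge functions, an idea that Lemma 12 develops. In fixed dimension, ReLU networks of bounded variation have the rate $n^{-(d+3)/(2d+3)}$ up to logarithms (Parhi and Nowak, 2023; Yang and Zhou, 2024). The exponent $(d+1)/(2d+1)$ is the one that the entropy estimates of Siegel and Xu (2024) associate with the step activation. Our concern is the joint dependence on $n$ and $d$ when the activation is learnt.

**Suboptimality of empirical risk minimisation.** Over large classes, least squares can be slower than the minimax rate (Birgé and Massart, 1993; Kur et al., 2024), and sieves are the classical remedy. We prove a gap of this kind along the entire regularisation path of BKerNN, so no tuning procedure can remove it.

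### 1.1 Plan of the Paper and Notations

Section 2 defines the estimator. Section 3 contains the upper bounds (Theorems 8 and 9) and Section 4 the lower bounds (Theorems 13 and 16). Theorems are proved where they are stated. Lemmas are proved in Appendix A, which begins with the standard tools (T1)–(T5).

We assume $n\ge2$. The letters $C,c$ denote positive universal constants that may change from line to line. The set $\mathcal S^{d-1}$ is the unit sphere of a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. We write $\|f\|_P^2=\mathbb Ef(X)^2$ and $\langle a,b\rangle_n=\frac1n\sum_ia_ib_i$, with associated norm $\|\cdot\|_n$, identifying a function with its values on the sample. We set $\operatorname{clip}(a)=\max(-1,\min(1,a))$.

The variables $\xi_i$ are independent standard Gaussians and the $\varepsilon_i$ are independent random signs. We fix $\kappa\in[1,\sqrt d]$ such that, for all finite families $(z_i)$,

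$$\mathbb E\Big\|\sum_i\xi_iz_i\Big\|_*^2\le\kappa^2\sum_i\|z_i\|_*^2,$$

and we set $\tau:=\kappa/\sqrt d$. One can take $\kappa=1$ for the $\ell_2$ sphere and $\kappa\le C\sqrt{\log 2d}$ for the $\ell_1$ sphere. By John's theorem, $\kappa=\sqrt d$ is valid for every norm.

## 2. Neurons with a Learnt Bandwidth

### 2.1 Space of Functions and Penalty

Let $\mathcal H$ be the space of functions $g:\mathbb R\to\mathbb R$ with $g(0)=0$ and a weak derivative such that $\|g\|_{\mathcal H}^2:=\int(g')^2<\infty$. Its reproducing kernel is $k^{(B)}(a,b)=(|a|+|b|-|a-b|)/2$. In particular,

$$|g(a)|\le\|g\|_{\mathcal H}\sqrt{|a|}.\tag{1}$$

**Definition 1 (Function Space; Follain and Bach, 2025).** The space $\mathcal F_\infty$ consists of the functions

$$f=f(0)+\int g(w^\top\cdot)\,{\rm d}\mu,\tag{2}$$

where $\mu$ is a probability measure on pairs $(g,w)\in\mathcal H\times\mathcal S^{d-1}$ with finite cost $\int\|g\|_{\mathcal H}\,{\rm d}\mu$. The infimum of the cost over all such representations is $\Omega_0(f)$, and $\Omega(f):=\max(|f(0)|,\Omega_0(f))$.

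For a bandwidth $h\in(0,1]$ and $g\in\mathcal H$, let

$$\|g\|_{\mathcal H_h}^2:=\int(g')^2+h^2\int(g'')^2\in[0,\infty].$$

Set $\mathcal H_0:=\mathcal H$. The unit balls $\mathcal B_h$ of these norms decrease as $h$ increases.

**Definition 2 (Adaptive Penalty and Estimator).** Let

$$\Gamma_0(f):=\inf_\mu\int\frac{\|g\|_{\mathcal H_h}}{\sqrt{h+\tau}}\,{\rm d}\mu(g,w,h),\qquad\Gamma(f):=\max(|f(0)|,\Gamma_0(f)),$$

where $\mu$ ranges over the probability measures on $\mathcal H\times\mathcal S^{d-1}\times[0,1]$ that satisfy Equation (2). Given $\lambda>0$ and a tolerance $\eta\ge0$, we denote by $\hat f_\lambda$ any function that minimises $\widehat{\mathcal R}+\lambda\Gamma$ over $\mathcal F_\infty$ up to an error $\eta$.

### 2.2 Properties of the Penalty

The part of a profile that lies below scale $h$ is described by

$$\mathcal U_h:=\Big\{u:\mathbb R\to\mathbb R\ \Big|\ \int(u')^2+h^{-2}\int u^2\le1\Big\}.$$

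This is the unit ball of the reproducing kernel Hilbert space with kernel $\frac h2e^{-|a-b|/h}$. Hence $\|u\|_\infty\le\sqrt{h/2}$ for $u\in\mathcal U_h$.

**Lemma 3 (Decompositions of a Profile).** *Let $g\in\mathcal B_0$.*

1. *For $h\in(0,1]$, we have $g=g_h+u-u(0)$ with $g_h\in\mathcal B_h$ and $u\in\mathcal U_h$, where $g\mapsto g_h$ is linear.*
2. *For each integer $k\ge1$, there is $u\in\mathcal U_{1/k}$ such that $g-\sqrt2\,u$ coincides on $[-1,1]$ with a polynomial of degree at most $k$.*

**Lemma 4 (Equivalence and Smoothing).** *The penalty $\Gamma$ is a norm on $\mathcal F_\infty$, and $\Omega/\sqrt2\le\Gamma\le\Omega/\sqrt\tau$. For $f\in\mathcal F_\infty$ and $h\in(0,1]$, there is $f_h\in\mathcal F_\infty$ with*

$$\|f_h-f\|_\infty\le2\,\Omega(f)\sqrt h,\qquad\Gamma(f_h)\le\Omega(f)\sqrt{2/h}.$$

Both proofs are in Appendix A.2. The function space is thus unchanged, and the learning problem remains convex in $f$.

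### 2.3 Kernel Perspective

This subsection is not used in the proofs. The identity

$$\frac1{\omega^2(1+h^2\omega^2)}=\frac1{\omega^2}-\frac{h^2}{1+h^2\omega^2}$$

shows that $\mathcal H_h$ has the kernel

$$k_h(a,b)=\tfrac12\big(\varphi_h(a)+\varphi_h(b)-\varphi_h(a-b)\big),\qquad\varphi_h(a)=|a|-h\big(1-e^{-|a|/h}\big).$$

For $\beta>0$ we have $k_{\beta h}(\beta a,\beta b)=\beta k_h(a,b)$. Moreover,

$$\frac{\|g\|_{\mathcal H_h}}{\sqrt{h+\tau}}=\inf_{\beta>0}\frac12\Big(\frac{\|g\|^2_{\mathcal H_h}}\beta+\frac\beta{h+\tau}\Big).$$

The change of variables of Follain and Bach therefore applies to the pair $(w,h)$. With $m$ particles satisfying $0\le h_j\le\|w_j\|$, it leads to the learnt kernel and the weight penalty

$$\frac1m\sum_{j=1}^mk_{h_j}(w_j^\top x,w_j^\top x'),\qquad\frac1{2m}\sum_{j=1}^m\frac{\|w_j\|^2}{h_j+\tau\|w_j\|}.$$

Both are positively 1-homogeneous in the particles. Freezing every $h_j$ at zero recovers BKerNN, up to a rescaling of $\lambda$.

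## 3. Statistical Analysis

### 3.1 Gaussian Complexity

For a set $\mathcal A$ of profiles and a fixed sample, let

$$\widehat G(\mathcal A):=\mathbb E_\xi\sup_{g\in\mathcal A,\ w\in\mathcal S^{d-1}}\big|\langle\xi,g(w^\top\cdot)\rangle_n\big|.$$

We use the dimension to control fine scales and smoothness to control coarse scales.

**Lemma 5 (Dimension-Dependent Bound).** *For $h>0$, we have $\widehat G(\mathcal U_h)\le C\sqrt{hd/n}$.*

**Lemma 6 (Dimension-Independent Bound).** *For $h\in(0,1]$, we have*

$$\widehat G(\mathcal B_h)\le\frac{2\kappa}{\sqrt{nh}}\Big(\frac1n\sum_i\|x_i\|_*^2\Big)^{1/2}.$$

See Appendix A.3 for the proofs. The two bounds meet at $h=\tau$, which explains the weight in Definition 2. We now show that optimising over the bandwidth costs only a constant factor.

**Theorem 7 (Complexity of the Unit Ball of $\Gamma$).** *If $\mathbb E\,e^{\|X\|_*}\le e$, then for all $p\ge1$,*

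$$\Big\|\sup_{\Gamma(f)\le1}|\langle\varepsilon,f\rangle_n|\Big\|_{L^p}\le C\,\frac{\kappa+\sqrt p}{\sqrt n},$$

*where the $L^p$ norm is over both the signs and the sample.*

**Proof.** We have $\mathbb E\|X\|_*^2\le2e$ and $\tau d=\kappa^2/\tau$. Lemmas 3, 5 and 6 thus give

$$\mathbb E\widehat G(\mathcal B_0)\le\mathbb E\widehat G(\mathcal B_\tau)+\mathbb E\widehat G(\mathcal U_\tau)+\sqrt{\tau/n}\le\frac{C\kappa}{\sqrt{n\tau}}.\tag{3}$$

Let $j_0\ge0$ be the smallest integer with $2^{-j_0}\le\tau$. Define

$$\mathcal A_j:=2^{-j/2}\mathcal B_{2^{-j-1}}\quad(0\le j<j_0),\qquad\mathcal A_{j_0}:=2^{-j_0/2}\mathcal B_0.$$

If $2^{-j-1}<h\le2^{-j}$ with $j<j_0$, then $h+\tau\le2\cdot2^{-j}$. If $h\le2^{-j_0}$, then $h+\tau\le3\cdot2^{-j_0}$. Hence each set $\sqrt{h+\tau}\,\mathcal B_h$ lies in some $2\mathcal A_j$. With $V_j:=\sup_{g\in\mathcal A_j,w}|\langle\varepsilon,g(w^\top\cdot)\rangle_n|$, integration against $\mu$ yields

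$$\sup_{\Gamma(f)\le1}|\langle\varepsilon,f\rangle_n|\le|\langle\varepsilon,1\rangle_n|+2\max_j\mathbb EV_j+2\sum_j|V_j-\mathbb EV_j|.$$

The first term has $L^p$ norm at most $C\sqrt{p/n}$. By (T1), Lemma 6 and Equation (3), we have $\mathbb EV_j\le C\kappa/\sqrt n$ for every $j$.

By Equation (1), the functions defining $V_j$ are bounded by $2^{-j/2}\sqrt{\|x\|_*}$, and $\sqrt{\|X\|_*}$ has subgaussian norm at most $C$. Thus (T2) gives $\|V_j-\mathbb EV_j\|_{L^p}\le C2^{-j/2}\sqrt{p/n}$. Summing this geometric series concludes the proof. ∎

### 3.2 Bound on the Expected Risk

**Theorem 8 (Oracle Inequality and Rates).** *Assume the following.*

1. ***Loss:*** *each $\ell(y,\cdot)$ is convex and $L$-Lipschitz on $\mathbb R$, $\mathbb E|\ell(Y,0)|<\infty$, and $\mathcal R^*:=\inf_{\mathcal F_\infty}\mathcal R>-\infty$.*
2. ***Data:*** *$\mathbb E\,e^{\|X\|_*}\le e$.*

*There is a universal constant $C_0$ such that, if $\delta\in(0,1)$ and $\lambda\ge C_0L\big(\kappa+\sqrt{\log(1/\delta)}\big)/\sqrt n$, then with probability at least $1-\delta$,*

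$$\mathcal R(\hat f_\lambda)-\mathcal R^*\le2\inf_{f\in\mathcal F_\infty}\big\{\mathcal R(f)-\mathcal R^*+\lambda\Gamma(f)\big\}+2\eta.\tag{4}$$

*Suppose in addition that $\mathcal R^*$ is attained at $f^*$, with $B:=\Omega(f^*)$, and that for some $q\in[1,2]$ and $H>0$,*

$$\mathcal R(f)-\mathcal R^*\le H\|f-f^*\|_\infty^q\quad\text{for all }f\in\mathcal F_\infty.\tag{5}$$

*Then, on the same event,*

$$\mathcal R(\hat f_\lambda)-\mathcal R^*\le C\min\Big(\frac{\lambda B\,d^{1/4}}{\sqrt\kappa},\ H^{\frac1{q+1}}(\lambda B^2)^{\frac q{q+1}}+\lambda B\Big)+2\eta.\tag{6}$$

**Proof.** We localise by convexity, as in Bach (2024, Proposition 4.7) and Follain and Bach (2025). The function $J:=\mathcal R-\mathcal R^*+\lambda\Gamma$ is convex and nonnegative. Fix $f_0\in\mathcal F_\infty$ and $r>0$ with $J(f_0)+\eta\le r$, and let

$$Z:=\sup_{J(f)\le2r}\big|(\mathcal R-\widehat{\mathcal R})(f)-(\mathcal R-\widehat{\mathcal R})(f_0)\big|.$$

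Suppose that $J(\hat f_\lambda)>2r$. Then some $f$ on the segment $[f_0,\hat f_\lambda]$ has $J(f)=2r$. By convexity, the empirical objective at $f$ exceeds its value at $f_0$ by at most $\eta$. Hence $2r\le J(f_0)+\eta+Z\le r+Z$. We have shown that

$$Z<r\quad\Longrightarrow\quad J(\hat f_\lambda)\le2r.\tag{7}$$

If $J(f)\le2r$, then $\Gamma(f-f_0)\le3r/\lambda$. Symmetrisation, contraction and Theorem 7 therefore give

$$\|Z\|_{L^p}\le CL\,\frac r\lambda\,\frac{\kappa+\sqrt p}{\sqrt n}.$$

Apply Markov's inequality with $p=\max(1,\log(1/\delta))$. For $C_0$ large enough, $Z<r$ with probability at least $1-\delta$. Letting $r$ decrease to $\inf J+\eta$ proves Equation (4).

For Equation (6), we may assume $B>0$. By Lemma 4, $J(f^*)\le\lambda B/\sqrt\tau$, which is the first term of the minimum. For $s\in(0,B]$ and $h=s^2/B^2$, the same lemma and Equation (5) give

$$J(f^*_h)\le4Hs^q+\sqrt2\,\lambda B^2/s.$$

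Taking $s=\min\big(B,(\lambda B^2/H)^{1/(q+1)}\big)$ gives the second term. ∎

Equation (5) always holds with $q=1$ and $H=L$. It holds with $q=2$ whenever $\ell(y,\cdot)$ has a $2H$-Lipschitz derivative. Indeed, $f^*$ minimises $\mathcal R$ over a vector space, so the first-order term in the expansion of $\mathcal R$ at $f^*$ vanishes. For the logistic loss, $L=1$ and $H=1/8$.

For the $\ell_2$ sphere, the smallest admissible $\lambda$, $\eta\le\lambda$, and fixed $L,H,B,\delta$, the rates compare as follows.

| Loss | Follain and Bach, up to logarithms | Theorem 8 |
|---|---|---|
| Lipschitz | $\min(d^{1/2}n^{-1/2},\,n^{-1/6})$ | $\min(d^{1/4}n^{-1/2},\,n^{-1/4})$ |
| Lipschitz and smooth | $\min(d^{1/2}n^{-1/2},\,n^{-1/6})$ | $\min(d^{1/4}n^{-1/2},\,n^{-1/3})$ |

For the $\ell_1$ sphere, $n^{-1/3}$ becomes $(\log(2d)/n)^{1/3}$. The parameter $\lambda$ does not depend on $B$, $H$ or $q$. If $f^*$ has a representation with $\int\|g\|_{\mathcal H_1}{\rm d}\mu$ bounded, Equation (4) gives the dimension-free rate $n^{-1/2}$ with the same $\lambda$.

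Our data assumption is a normalisation of that of Follain and Bach. If $1+\sqrt{\|X\|_*}$ is subgaussian with variance proxy $\sigma^2$ in their sense, then $X/(4\sigma^2)$ satisfies it, and this rescaling multiplies $\Omega_0(f^*)$ by $2\sigma$. Our Lipschitz assumption is global, whereas theirs concerns only the values taken on a ball of $\mathcal F_\infty$. We therefore treat the square loss separately.

### 3.3 Least Squares

From now on the norm is Euclidean, so that $\kappa=1$. Let $\mathcal P_d$ be the set of distributions with $\|X\|_2\le1$, $|Y|\le1$ and $\mathbb E[Y\mid X]=f^*(X)$ for some $f^*$ with $\Omega(f^*)\le1$. The excess square-loss risk of a function $f$ is then $\|f-f^*\|_P^2$.

We train with the Huber loss and clip the output. This loss, $\ell_{\rm Hub}(y,a)$, equals $(a-y)^2$ if $|a-y|\le3$ and $6|a-y|-9$ otherwise. Write

$$\theta:=n^{\frac1{2d+1}},\qquad\alpha:=n^{-\frac{d+1}{2d+1}}=\frac{\theta^d}n=\theta^{-d-1}=\frac1{\sqrt{n\theta}},$$

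so that $\rho_{n,d}=\min(d^{1/4}\alpha,n^{-1/3})$.

**Theorem 9 (Rate for Least Squares).** *There is a universal constant $C_1$ with the following property. Let $\delta\in(0,1)$, $t=\log(e/\delta)$, $\ell=\ell_{\rm Hub}$, $\lambda=C_1t\alpha$ and $\eta\le\lambda$. For every distribution in $\mathcal P_d$, with probability at least $1-\delta$,*

$$\|\operatorname{clip}(\hat f_\lambda)-f^*\|_P^2\le C\,t\,\rho_{n,d}.$$

**Proof.** Given $X$, let $\varphi(a)=\mathbb E[\ell(Y,a)-\ell(Y,f^*(X))\mid X]$. This function is convex, has a 2-Lipschitz derivative, and equals $(a-f^*(X))^2$ on $[-2,2]$. Since $|f^*(X)|\le1$, with $b=|a-f^*(X)|$ we obtain

$$\min(b,b^2)\le\varphi(a)\le b^2,\qquad(\operatorname{clip}(a)-f^*(X))^2\le\varphi(a).\tag{8}$$

Thus $f^*$ minimises the Huber risk $\mathcal R$, and it suffices to bound $\mathcal R(\hat f_\lambda)-\mathcal R^*$. If $\theta<6$, then $(6n)^{-1/2}\le\alpha\le n^{-1/2}$. The claim then follows from Theorem 8 with $L=6$, $q=2$ and $H=1$.

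Assume now that $\theta\ge6$, and set $D=d^{1/4}$. Then $d\le\log n$, so $D\alpha\le C\rho_{n,d}$. We use Equation (7) with $f_0=f^*$ and $r=2\lambda D$, and need only show that $Z<r$ with probability at least $1-\delta$. Let $\mathcal K=\{f-f^*\mid J(f)\le2r\}$. By Lemma 4 and Equations (1) and (8), every $v\in\mathcal K$ satisfies

$$\Omega(v)\le7D,\qquad|v(X)|\le14D,\qquad\|v\|_P^2\le56\lambda D^2.$$

We first bound the finite quantity $G:=\mathbb E\sup_{v\in\mathcal K}|\langle\xi,v\rangle_n|$. Let $k=d\lfloor\theta/6\rfloor\ge d\theta/12$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the sample values of the polynomials of degree at most $k$. Its rank is at most

$$\binom{d+k}d\le\big(e(1+\theta/6)\big)^d\le\theta^d=n\alpha.$$

The vector $\xi-\Pi\xi$ is orthogonal to these polynomials, so the second part of Lemma 3 gives

$$|\langle\xi,v\rangle_n|\le\|\Pi\xi\|_n\|v\|_n+7\sqrt2\,D\sup_{u\in\mathcal U_{1/k},\,w}\big|\langle\xi-\Pi\xi,u(w^\top\cdot)\rangle_n\big|.$$

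Given the sample, $\Pi\xi$ is centred and independent of $\xi-\Pi\xi$. By Jensen's inequality and Lemma 5, the last supremum has conditional mean at most $\widehat G(\mathcal U_{1/k})\le C\alpha$. By (T1), we also have $\mathbb E\sup_{\mathcal K}\|v\|_n^2\le56\lambda D^2+CDG$. Therefore

$$G\le C\sqrt{\alpha(\lambda D^2+DG)}+CD\alpha,$$

which implies $G\le CD(\sqrt{\alpha\lambda}+\alpha)$.

Finally, (T1) gives $\mathbb EZ\le CG$. By (T3) and $1/n\le\alpha$, with probability at least $1-\delta$,

$$Z\le CD\big(\sqrt{t\alpha\lambda}+t\alpha\big)\le CD\lambda/\sqrt{C_1}.$$

Here $C$ does not depend on $C_1\ge1$, so $Z<r$ for $C_1$ large enough. ∎

## 4. Lower Bounds

### 4.1 Minimax Lower Bound

Let

$$\Lambda:=\min\Big(d,\ 1+\frac{\log n}{\log(2+d/\log n)}\Big).$$

We always have $1\le\Lambda\le C\log n$. For each fixed $a>0$, the quantity $\Lambda$ stays bounded on the ranges $d\le1/a$ and $d\ge n^a$. We need a reduction to testing and two constructions, all proved in Appendix A.4.

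**Lemma 10 (Reduction to Testing).** *Let $X$ take values in the unit ball. Let $f_1,\dots,f_M$, with $M\ge16$, satisfy $f_j(0)=0$, $\Omega_0(f_j)\le1$, $\|f_j\|_P^2\le\epsilon^2$, and $\|f_j-f_l\|_P^2\ge\beta\epsilon^2$ for $j\ne l$. For every estimator $\tilde f$, there is a distribution in $\mathcal P_d$ under which, with probability at least $1/2$,*

$$\|\tilde f-f^*\|_P^2\ge\frac\beta4\min\Big(\epsilon^2,\frac{\log M}{4n}\Big).$$

**Lemma 11 (Interpolation).** *For every $N\ge1$, there are points $z_1,\dots,z_N$ in the unit ball at which every $y\in\mathbb R^N$ is interpolated by some $f$ with $f(0)=0$ and $\Omega_0(f)^2\le CdN^{1/d}\|y\|_2^2$.*

**Lemma 12 (Packing by Sums of Ridge Functions).** *There are universal constants $C_2,c_2>0$ such that, if $d\ge C_2\log n$ and $m\in[n]$, the hypotheses of Lemma 10 can be met with*

$$\beta=1/100,\qquad\log M\ge cmd,\qquad\epsilon^2=\frac{c_2}{m\sqrt d\,\Lambda^{3/2}}.$$

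**Theorem 13 (Minimax Lower Bound).** *For all $n\ge2$, $d\ge1$ and every estimator $\tilde f$, there is a distribution in $\mathcal P_d$ under which, with probability at least $1/2$,*

$$\|\tilde f-f^*\|_P^2\ge c\,\Lambda^{-3/4}\rho_{n,d}.$$

**Proof.** If $d>n^{2/3}$, we work in a subspace of dimension $d'=\lfloor n^{2/3}\rfloor$, for which $\Lambda\le C$ and $\rho_{n,d'}\ge cn^{-1/3}$. We may therefore assume $d\le n^{2/3}$.

Suppose first that $d<C_2\log n$, so that $\Lambda\ge cd$. Let $N=32\lceil\theta^d/\sqrt d\rceil$. Since $\theta^d\ge n^{1/3}\ge\sqrt d$, we have $N\le64\theta^d/\sqrt d$. Let $X$ be uniform on the points of Lemma 11. Every vector in $\{\pm\epsilon\}^N$ is interpolated with $\Omega_0\le1$ for

$$\epsilon^2=c\,d^{-1}N^{-1-1/d}\ge c\,d^{-1/2}\alpha.$$

By (T5), Lemma 10 applies with $M\ge2^{N/8}$ and $\beta=1/2$. As $N/n\ge d^{-1/2}\alpha$, it gives the lower bound $cd^{-1/2}\alpha\ge c\Lambda^{-3/4}\rho_{n,d}$.

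Suppose next that $d\ge C_2\log n$. We have $d\Lambda\le Cn^{2/3}$, because $\Lambda\le C\log n$ if $d\le\sqrt n$, and $\Lambda\le C$ otherwise. Hence $m=\lceil\sqrt n\,(d\Lambda)^{-3/4}\rceil$ belongs to $[n]$ and is at most $C\sqrt n\,(d\Lambda)^{-3/4}$. With this $m$ in Lemma 12, both $\epsilon^2$ and $(\log M)/n$ are at least $c\Lambda^{-3/4}d^{1/4}n^{-1/2}$. Lemma 10 concludes the proof. ∎

In particular, at fixed confidence, the minimax rate is $n^{-1/3}$ up to universal constants for all $d\ge n^{2/3}$. No estimator attains the conjectured rate $n^{-1/2}$ on the whole unit ball of $\Omega$, even for the square loss.

### 4.2 Lower Bound for the Original Penalty

Let $d\ge n^{2/3}$, with $n$ large. Set

$$N=\min(d,n)-1,\qquad\nu=N^{1/4}/\sqrt n,\qquad p=\gamma\nu,$$

where $\gamma\le1/4$ is a small constant chosen below. Since $N\ge n^{2/3}/2$, we have $p\le2\gamma N/n$. Take orthonormal vectors $e_0,\dots,e_N$, write $w_j=w^\top e_j$, and let $z_j=\frac12\big(\frac jNe_0+e_j\big)$ for $j\in[N]$. Consider the following distribution.

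| $X$ | Probability | $Y$ |
|---|---|---|
| $0$ | $1/2-p$ | $0$ |
| $e_0$ | $p$ | $1/2$ |
| $z_j$, for each $j\in[N]$ | $1/(2N)$ | an independent random sign |

It belongs to $\mathcal P_d$, with $f^*(x)=\min\big((e_0^\top x-\frac12)_+,\frac12\big)$.

A small $\lambda$ will fit the noise at the points $z_j$, and a large $\lambda$ will miss the signal at $e_0$. The component of $z_j$ along $e_0$ prevents a neuron that fits the noise from also fitting the signal at little extra cost. The next lemma quantifies this last effect.

**Lemma 14 (Tilted Directions).** *If $g\in\mathcal B_0$, $\|w\|_2=1$ and $w_0\ne0$, then*

$$\sum_{j=1}^N\Big(g(w^\top z_j)-g\big(\tfrac{w_0j}{2N}\big)\Big)^2\le C\,(N/|w_0|)^{1/3}.$$

Let $n_0$ and $n_j$ be the numbers of observations at $e_0$ and $z_j$. Let $S_j$ be the sum of the responses observed at $z_j$.

**Lemma 15 (Typical Samples).** *For $n\ge C$, with probability at least $0.9$, we have $n_0\le Cnp$ and, with all sums over $[N]$,*

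$$\sum_jn_j^2\le\frac{Cn^2}N,\qquad\sum_jS_j^2\le Cn,\qquad\sum_{j,l}S_jS_l\frac{\min(j,l)}N\le Cn,\qquad\sum_j|S_j|\ge c\sqrt{nN}.$$

*The constants do not depend on $\gamma$.*

The proofs are in Appendix A.5.

**Theorem 16 (Suboptimality of BKerNN for Every Tuning).** *Let $n\ge C$ and $d\ge n^{2/3}$. Let the loss be the square loss or $\ell_{\rm Hub}$, and let ${\rm Pen}$ be $\Omega$ or $\Omega_0$. There is a distribution in $\mathcal P_d$ under which the following holds with probability at least $0.9$. For every $\lambda>0$ and every minimiser $\hat f$ of $\widehat{\mathcal R}+2\lambda\,{\rm Pen}$ over $\mathcal F_\infty$,*

$$\|\hat f-f^*\|_P^2\ge\|\operatorname{clip}(\hat f)-f^*\|_P^2\ge c\,\frac{\min(d,n)^{1/4}}{\sqrt n}.$$

**Proof.** We use the distribution above and work on the event of Lemma 15. The first inequality holds because $|f^*|\le1$. Suppose, for a contradiction, that $\|\operatorname{clip}(\hat f)-f^*\|_P^2\le p/16$. With $I=\{j\in[N]:|\hat f(z_j)|\le1\}$, this implies

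$$\tfrac14\le\hat f(e_0)\le\tfrac34,\qquad|\hat f(0)|\le\sqrt p,\qquad\sum_{j\in I}\hat f(z_j)^2+(N-|I|)\le Np.\tag{9}$$

Let $r_i=-\frac12\partial_a\ell(y_i,\hat f(x_i))$. For both losses, $r_i=y_i-\beta_i\hat f(x_i)$ with $\beta_i\in[0,1]$. If $|\hat f(x_i)|\le1$, we can take $\beta_i=1$. Otherwise $r_i\hat f(x_i)\le0$. Since ${\rm Pen}$ is a seminorm, the optimality of $\hat f$ gives

$$\langle r,f\rangle_n\le\lambda\big(|f(0)|+\Omega_0(f)\big)\ \text{ for all }f\in\mathcal F_\infty,\qquad\langle r,\hat f\rangle_n\ge\lambda\Omega_0(\hat f).\tag{10}$$

*Step 1: $\lambda$ is large.* Let $w=N^{-1/2}\sum_{j\in I}\operatorname{sign}(S_j)e_j$ and $f(x)=\operatorname{clip}(2\sqrt N\,w^\top x)$. As $\|w\|_2\le1$, we have $\Omega_0(f)\le2N^{1/4}$. The function $f$ equals $\operatorname{sign}(S_j)$ at $z_j$ for $j\in I$, and vanishes at the other support points. By Equation (9) and the Cauchy–Schwarz inequality,

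$$n\langle r,f\rangle_n\ge\sum_j|S_j|-\sum_{j\notin I}|S_j|-\sum_{j\in I}n_j|\hat f(z_j)|\ge c\sqrt{nN}-C\sqrt{nNp}-Cn\sqrt p.$$

The right-hand side is at least $(c-C\sqrt\gamma)\sqrt{nN}$. For small $\gamma$, Equation (10) therefore gives $\lambda\ge c_3\nu$, with $c_3$ universal.

*Step 2: the norm of $\hat f$ is small.* By Equation (10) and the properties of $r_i$,

$$n\lambda\Omega_0(\hat f)\le\sum_{j\in I}S_j\hat f(z_j)+n_0\le C\sqrt{nNp}.$$

Together with Step 1, this gives $\Omega_0(\hat f)\le C\sqrt p\,N^{1/4}$.

*Step 3: tilted neurons correlate weakly with the responses.* Let $g\in\mathcal B_0$ and $w\in\mathcal S^{d-1}$ with $|w_0|>T/\sqrt N$. The reproducing property and Lemma 15 give $\sum_jS_jg(\frac{w_0j}{2N})\le C\sqrt n$. By Lemma 14 and the Cauchy–Schwarz inequality,

$$\langle y,g(w^\top\cdot)\rangle_n\le C\Big(p+\frac1{\sqrt n}+\frac{N^{1/4}T^{-1/6}}{\sqrt n}\Big)=C\nu\big(\gamma+N^{-1/4}+T^{-1/6}\big).$$

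Fix a universal constant $T$ such that this is at most $c_3\nu/2\le\lambda/2$ for all small $\gamma$ and large $n$.

*Step 4: the signal is missed.* Take a representation of $\hat f$ of cost at most $\Omega_0(\hat f)+\sqrt p$. Write $\hat f=f_1+f_2$, where $f_1$ contains the intercept and the neurons with $|w_0|\le T/\sqrt N$. Let $m_1,m_2$ be the costs of the two parts.

Each direction appearing in $f_1$ satisfies

$$\frac1n\sum_i|w^\top x_i|\le|w_0|+\frac1n\sum_{j=1}^Nn_j|w_j|\le\frac C{\sqrt N}.$$

Equation (1) and Step 2 then give

$$|f_1(e_0)|+\|f_1\|_n\le2\sqrt p+CN^{-1/4}m_1\le C\sqrt p.$$

By Equation (10), Step 3 and the inequality $-(a+b)b\le a^2/4$,

$$\lambda(m_2-2\sqrt p)\le\langle r,\hat f\rangle_n-\langle r,f_1\rangle_n=\langle r,f_2\rangle_n\le\frac\lambda2m_2+\frac14\|f_1\|_n^2.$$

Hence $m_2\le4\sqrt p+Cp/\lambda\le C\sqrt\gamma$. It follows that $\hat f(e_0)\le|f_1(e_0)|+m_2\le C\sqrt\gamma$, which contradicts Equation (9) once $\gamma$ is a small enough constant. ∎

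The event in Theorem 16 does not depend on $\lambda$, so the bound covers cross-validation and even an oracle choice. It also covers the Huber loss with clipping. For $d\ge n$, the improvement from $n^{-1/4}$ to $n^{-1/3}$ is therefore due to the penalty alone.

## 5. Conclusion

Learning a bandwidth for each neuron preserves the function space and the homogeneous kernel formulation of BKerNN. For smooth losses, it raises the dimension-free exponent from the previously proved $1/6$ to $1/3$. For least squares this exponent is optimal, and the original penalty cannot exceed $1/4$.

Some questions remain open. Our lower bounds concern the Euclidean sphere, and they leave a gap of at most $C(\log n)^{3/4}$ when $d$ diverges more slowly than every power of $n$. Like the theorem they improve, our upper bounds concern global minimisers, here up to a tolerance. We do not prove that a particle method reaches them.

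## Appendix A. Extra Lemmas and Proofs

### A.1 Standard Tools

Below, $(W_i)_{i\in[n]}$ are i.i.d. and $\psi_1,\psi_2$ are the usual Orlicz norms.

**(T1) Symmetrisation and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For $p\ge1$,

$$\Big\|\sup_f\Big|\sum_i\big(f(W_i)-\mathbb Ef(W_i)\big)\Big|\Big\|_{L^p}\le2\Big\|\sup_f\Big|\sum_i\varepsilon_if(W_i)\Big|\Big\|_{L^p}.$$

If the functions $\phi_i$ are 1-Lipschitz and vanish at zero, then for bounded $A\subset\mathbb R^n$,

$$\Big\|\sup_{a\in A}\Big|\sum_i\varepsilon_i\phi_i(a_i)\Big|\Big\|_{L^p}\le2\Big\|\sup_{a\in A}\Big|\sum_i\varepsilon_ia_i\Big|\Big\|_{L^p}.$$

Conditioning on $(|\xi_i|)_i$ gives the same inequality for Gaussian weights. Rademacher averages are at most $\sqrt{\pi/2}$ times the corresponding Gaussian averages.

**(T2) Subgaussian differences** (see Kontorovich, 2014). If $V=\sup_f|\sum_if(W_i)|$ and $\|\sup_f|f(W_1)|\|_{\psi_2}\le b$, then $\|V-\mathbb EV\|_{L^p}\le Cb\sqrt{np}$.

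**(T3) Talagrand's inequality** (Bousquet, 2002). Let $Z=\sup_f|\frac1n\sum_if(W_i)-\mathbb Ef(W_1)|$, where $|f|\le b$ and $\mathbb Ef(W_1)^2\le\sigma^2$. With probability at least $1-e^{-t}$, we have $Z\le C(\mathbb EZ+\sigma\sqrt{t/n}+bt/n)$.

**(T4) Covering and chaining** (van der Vaart and Wellner, 1996, Theorem 2.6.4 and Corollary 2.2.5). A class of sets of VC dimension $V\ge1$ has $L^2(Q)$ covering numbers at most $(C/\epsilon)^{CV}$, for every probability measure $Q$ and $\epsilon\le1$. A centred process on a finite metric space with $\|U_a-U_b\|_{\psi_1}\le{\rm dist}(a,b)$ satisfies $\mathbb E\max_aU_a\le C\int_0^{\rm diam}\log(1+\mathcal N(\epsilon))\,{\rm d}\epsilon$, where $\mathcal N$ denotes the covering number.

**(T5) Fano and Varshamov–Gilbert** (Tsybakov, 2009, Chapter 2). If $M$ distributions each have Kullback–Leibler divergence at most $K$ from a common one, every test between them has average error at least $1-(K+\log2)/\log M$. For $N\ge8$, the cube $\{\pm1\}^N$ contains at least $2^{N/8}$ points at mutual Hamming distance at least $N/8$.

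### A.2 Proofs of Section 2 Lemmas

**Proof of Lemma 3.** For the first part, define $v$ through its Fourier transform, $\hat v(\omega)=\widehat{g'}(\omega)/(1+{\rm i}h\omega)$. Then $v+hv'=g'$ and $\int v^2+h^2\int(v')^2=\int(g')^2$. Take $g_h(a)=\int_0^av$ and $u=hv$.

For the second part, expand $g'=\sum_ja_jP_j$ in the orthonormal Legendre basis of $L^2[-1,1]$. For $j\ge1$, Legendre's equation gives

$$Q_j(s):=\int_{-1}^sP_j=-\frac{(1-s^2)P_j'(s)}{j(j+1)},\qquad\int_{-1}^1\frac{Q_jQ_l}{1-s^2}\,{\rm d}s=\frac{\mathbf 1_{j=l}}{j(j+1)}.$$

The function $v=\sum_{j\ge k}a_jQ_j$ vanishes at $\pm1$, and $g-v$ is a polynomial of degree at most $k$. Moreover, $\int_{-1}^1(v')^2\le1$ and $\int_{-1}^1v^2\le k^{-2}$. Extend $v$ by zero and take $u=v/\sqrt2$. ∎

**Proof of Lemma 4.** Homogeneity follows by rescaling the profiles. The triangle inequality follows by averaging two representing measures and doubling the profiles. The bounds $h+\tau\le2$ and $\|g\|_{\mathcal H_h}\ge\|g\|_{\mathcal H}$ give $\Gamma\ge\Omega/\sqrt2$. Using only $h=0$ gives $\Gamma\le\Omega/\sqrt\tau$.

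For the last claim, take a representation of $f$ of cost at most $\sqrt2\,\Omega(f)$. Replace each $g$ by $g_h$, with bandwidth $h$. By Lemma 3, $\|g-g_h\|_\infty\le\sqrt{2h}\,\|g\|_{\mathcal H}$ and $\|g_h\|_{\mathcal H_h}\le\|g\|_{\mathcal H}$. Integrating gives both inequalities. ∎

### A.3 Proofs of Section 3 Lemmas

**Proof of Lemma 5.** We reduce to a chaos process, as is usual in kernel learning (Ying and Campbell, 2010). By the reproducing property and Jensen's inequality,

$$\big(n\widehat G(\mathcal U_h)\big)^2\le\frac h2\,\mathbb E\sup_w\sum_{i,j}\xi_i\xi_je^{-|w^\top(x_i-x_j)|/h}.$$

Let $\mathcal M$ be the finite set of matrices $A_{ij}=\mathbf 1\{i\ne j,\ |v^\top(x_i-x_j)|\le1\}$, for $v\in\mathbb R^d$. Since $e^{-|a|}=\int_0^\infty\mathbf 1_{|a|\le s}\,e^{-s}\,{\rm d}s$, the expectation above is at most $n+\mathbb E\max_{A\in\mathcal M}\xi^\top A\xi$.

Slabs are intersections of two half-spaces, so they have VC dimension at most $Cd$. By (T4), the set $\mathcal M$, of Frobenius diameter at most $n$, is covered by $(C/\epsilon)^{Cd}$ Frobenius balls of radius $\epsilon n$. The matrices are symmetric with zero trace. The process is therefore centred, and diagonalisation gives $\|\xi^\top(A-A')\xi\|_{\psi_1}\le C\|A-A'\|_F$. Chaining yields

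$$\mathbb E\max_{A\in\mathcal M}\xi^\top A\xi\le Cnd\int_0^1\log(C/\epsilon)\,{\rm d}\epsilon\le Cnd.\qquad∎$$

**Proof of Lemma 6.** Plancherel's theorem gives

$$g(a)=\frac1{2\pi}\int\widehat{g'}(\omega)\frac{e^{{\rm i}\omega a}-1}{{\rm i}\omega}\,{\rm d}\omega,\qquad\|g\|_{\mathcal H_h}^2=\frac1{2\pi}\int|\widehat{g'}(\omega)|^2(1+h^2\omega^2)\,{\rm d}\omega.$$

For $g\in\mathcal B_h$, the Cauchy–Schwarz inequality thus yields

$$\Big|\sum_j\xi_jg(w^\top x_j)\Big|^2\le\frac1{2\pi}\int\Big|\sum_j\xi_j\frac{e^{{\rm i}\omega w^\top x_j}-1}\omega\Big|^2\frac{{\rm d}\omega}{1+h^2\omega^2}.$$

The real and imaginary parts of $a\mapsto(e^{{\rm i}\omega a}-1)/\omega$ are 1-Lipschitz and vanish at zero. By (T1), for each $\omega$, the expected supremum over $w$ of the squared modulus is at most

$$8\,\mathbb E\Big\|\sum_j\xi_jx_j\Big\|_*^2\le8\kappa^2\sum_j\|x_j\|_*^2.$$

Since $\int(1+h^2\omega^2)^{-1}{\rm d}\omega=\pi/h$, Jensen's inequality concludes the proof. ∎

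### A.4 Proofs of Section 4.1 Lemmas

**Proof of Lemma 10.** Let $s^2=\min(1,\log M/(4n\epsilon^2))$. Under $P_j$, let $Y\in\{\pm1\}$ have conditional mean $sf_j(X)$. Equation (1) gives $|f_j(X)|\le1$, so $P_j\in\mathcal P_d$.

The density of $P_j$ with respect to the law with conditional mean zero is $1+ysf_j(x)$. Its Kullback–Leibler divergence from that law is at most the $\chi^2$ divergence, which equals $s^2\|f_j\|_P^2$. For $n$ observations, the divergence is thus at most $\frac14\log M$.

By (T5), the test that selects the function $sf_j$ nearest to $\tilde f$ errs with probability at least $1/2$ under some $P_j$. When it errs, $\|\tilde f-sf_j\|_P^2\ge\beta s^2\epsilon^2/4$. ∎

**Proof of Lemma 11.** The eigenvalue estimate below is a version of a result of Ball (1992). Let $\zeta=(N+1)^{-1/d}$. By comparison of volumes, a maximal $\zeta$-separated subset of the unit ball containing $z_0=0$ has at least $N+1$ points. Keep $z_0,\dots,z_N$.

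At most $(2l+3)^d$ of these points lie within distance $(l+1)\zeta$ of any one of them. For $s\ge2\sqrt d/\zeta$, the off-diagonal row sums of the matrix $E_s=(e^{-s^2\|z_i-z_j\|_2^2})_{0\le i,j\le N}$ are therefore at most

$$\sum_{l\ge1}\big((2l+3)e^{-4l^2}\big)^d\le1/2.$$

Thus $E_s\succeq I/2$ for these $s$, and $E_s\succeq0$ for all $s$.

Let $w$ be uniform on the sphere, $K^{(w)}=(k^{(B)}(w^\top z_i,w^\top z_j))_{i,j\in[N]}$ and $K=\mathbb EK^{(w)}$. For $b\in\mathbb R^N$, set $b_0=-\sum_{i\ge1}b_i$ and $\bar b=(b_0,b)$. We use the identity $\|z\|_2=\pi^{-1/2}\int_0^\infty(1-e^{-s^2\|z\|_2^2})s^{-2}{\rm d}s$ and the bound $\mathbb E|w_1|\ge c/\sqrt d$. They give

$$b^\top Kb=-\frac{\mathbb E|w_1|}2\sum_{i,j=0}^Nb_ib_j\|z_i-z_j\|_2=\frac{\mathbb E|w_1|}{2\sqrt\pi}\int_0^\infty\bar b^\top E_s\bar b\,\frac{{\rm d}s}{s^2}\ge\frac{c\zeta}d\|b\|_2^2.$$

With $b=K^{-1}y$, the function $f=\mathbb E_w\sum_{i\ge1}b_ik^{(B)}(w^\top z_i,w^\top\cdot)$ interpolates $y$ and vanishes at zero. It satisfies

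$$\Omega_0(f)^2\le\big(\mathbb E\sqrt{b^\top K^{(w)}b}\big)^2\le y^\top K^{-1}y\le CdN^{1/d}\|y\|_2^2.\qquad∎$$

**Proof of Lemma 12.** Throughout, $C_2$ is taken large enough. Let $\zeta=\sqrt{6\log n/d}$, and let $k\ge5$ be the smallest odd integer with $n(2\zeta)^{k/2}\le1/4$. Then $k\le C\Lambda$ and $m\zeta^k\le1/4$. Let $Z\sim\mathcal N(0,I_d)$.

*The profile.* Let $\Psi_k$ be the $k$-th Hermite function, normalised in $L^2(\mathbb R)$. It is odd and satisfies $\int(\Psi_k')^2=k+\frac12$. It is orthogonal, under the standard Gaussian measure, to all polynomials of degree less than $k$. Mehler's formula states that, for $|z|<1$,

$$\sum_{j\ge0}z^j\Psi_j(s)^2=\frac1{\sqrt{\pi(1-z^2)}}\exp\Big(-\frac{1-z}{1+z}s^2\Big).$$

Integrating against $e^{-s^2}$ gives $(2(1-z))^{-1/2}$. Comparing coefficients, we obtain

$$\int\Psi_k^2e^{-s^2}{\rm d}s=2^{-1/2}4^{-k}\binom{2k}k,$$

and so $\mathbb E\Psi_k(Z_1)^2\ge c/\sqrt k$. Let $\phi$ be the positive multiple of $\Psi_k$ with $\mathbb E\phi(Z_1)^2=1$. Then

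$$\phi(0)=0,\qquad\|\phi\|_{\mathcal H}^2\le Ck^{3/2},\qquad\|\phi\|_\infty^2\le\|\phi\|_{L^2}\|\phi'\|_{L^2}\le Ck.$$

The expansion of $\phi$ in Gaussian orthogonal polynomials has no term of degree below $k$. Hence, for unit vectors $u,v$,

$$\big|\mathbb E\,\phi(u^\top Z)\phi(v^\top Z)\big|\le|u^\top v|^k.\tag{11}$$

*The directions.* Call a tuple $U=(u_1,\dots,u_m)$ of unit vectors incoherent if $|u_i^\top u_j|\le\zeta$ for $i\ne j$. Call a unit vector $v$ far from $U$ if $\max_i|u_i^\top v|\le1/2$.

A uniform unit vector $v$ satisfies $\mathbb P(|u^\top v|>s)\le2e^{-ds^2/2}$. A tuple of independent uniform vectors is thus incoherent with probability at least $1/2$. Each of its entries fails to be far from a fixed $U$ with probability at most $2me^{-d/8}\le e^{-d/10}$. More than half of them fail with probability at most $2^me^{-md/20}\le e^{-md/25}$.

Greedy selection now gives $M\ge\frac12e^{md/25}$ incoherent tuples, such that for each tuple $U'$ and each earlier tuple $U$, at least half the entries of $U'$ are far from $U$. In particular, $M\ge16$ and $\log M\ge cmd$.

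Let $v$ be far from an incoherent $U$, and let $I=\{i:(u_i^\top v)^2>2\zeta\}$. Bounding the largest eigenvalue of the Gram matrix gives

$$2\zeta|I|\le\sum_{i\in I}(u_i^\top v)^2\le1+\zeta|I|.$$

The middle sum is therefore at most 2, and

$$\sum_i|u_i^\top v|^k\le2\cdot2^{-(k-2)}+m(2\zeta)^{k/2}\le1/2.\tag{12}$$

*Separation.* Let $F_U(z)=\sum_i\phi(u_i^\top z)$. By Equation (11), $\mathbb EF_U(Z)^2\le\frac54m$. For $U'$ selected after $U$, let $S$ be the subtuple of entries of $U'$ that are far from $U$. Equations (11) and (12) give

$$\mathbb E\big[(F_{U'}-F_U)(Z)\,F_S(Z)\big]\ge\tfrac34|S|-\tfrac12|S|,\qquad\mathbb EF_S(Z)^2\le\tfrac54|S|.$$

By the Cauchy–Schwarz inequality, $\mathbb E(F_{U'}-F_U)(Z)^2\ge|S|/20\ge m/40$.

*Normalisation.* Let $X=Z/(2\sqrt d)$ if $\|Z\|_2\le2\sqrt d$, and $X=0$ otherwise. The second event has probability at most $e^{-d/2}$. It contributes at most $Cm^2ke^{-d/2}\le m/80$ to the last expectation.

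Set $f_U(x)=\frac amF_U(2\sqrt d\,x)$. Then $\Omega_0(f_U)^2\le2a^2\sqrt d\,\|\phi\|_{\mathcal H}^2$, which is at most 1 for $a^2=c/(\sqrt d\,\Lambda^{3/2})$. Finally,

$$\|f_U\|_P^2\le\frac{5a^2}{4m}=:\epsilon^2,\qquad\|f_U-f_{U'}\|_P^2\ge\frac{a^2}{80m}=\frac{\epsilon^2}{100}.\qquad∎$$

### A.5 Proofs of Section 4.2 Lemmas

**Proof of Lemma 14.** The points $a_j=w_0j/(2N)$ have spacing $s=|w_0|/(2N)\le1$. Let $I_j$ be the interval between $a_j$ and $w^\top z_j=a_j+w_j/2$, and let $l_j$ be its length, so that $\sum_jl_j^2\le1$. By the Cauchy–Schwarz inequality, the sum in the lemma is at most

$$\sum_jl_j\int_{I_j}(g')^2\le\sup_{a\in\mathbb R}\sum_{j:\,a\in I_j}l_j.$$

Fix $a$ and let $b=s^{1/3}$. An interval of length at most $b$ that contains $a$ has $|a_j-a|\le b$, so there are at most $2b/s+1$ such intervals. The longer intervals have total length at most $\sum_jl_j^2/b\le1/b$. The supremum is thus at most $2b^2/s+b+1/b\le4s^{-1/3}$. ∎

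**Proof of Lemma 15.** We have $\mathbb En_0=np$ and $\mathbb E\sum_jn_j^2\le n^2/N$. The $S_j$ are centred and uncorrelated, with variance $v=n/(2N)\ge1/2$. The two quadratic forms in $(S_j)_j$ are nonnegative and have mean at most $n/2$. By Markov's inequality, each of the four upper bounds fails with probability at most $0.01$ when $C=100$.

Next, $\mathbb ES_j^4\le v+3v^2\le5v^2$. Hölder's inequality gives $\mathbb E|S_j|\ge\sqrt{v/5}$, and so $\mathbb E\sum_j|S_j|\ge\sqrt{nN/10}$. Changing one observation changes $\sum_j|S_j|$ by at most 2, so its variance is at most $2n$ by the Efron–Stein inequality. By Chebyshev's inequality, it falls below $\frac12\sqrt{nN/10}$ with probability at most $80/N$. This is at most $0.06$ for large $n$. ∎
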